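# Zero replacement after lower-bounded nonnegative matrix factorization: counterexamples and sharp error exponents

Claude

*Autonomous unpublished manuscript*

**Abstract** Algorithms for Nonnegative Matrix Factorization (NMF) often keep every variable at least $\epsilon>0$ and finally replace the entries equal to $\epsilon$ with zero. Sano, Migita and Takahashi left open whether this always gives sparse factors close to a stationary point of the original Frobenius-norm problem. We show that it does not. For every $\eta>0$ we construct a positive matrix with an essentially unique optimal rank-two NMF, in which almost half of the entries are zero. For all small $\epsilon$ and every near-optimal stationary point of the lower-bounded problem, the replacement recovers less than an $\eta$ fraction of these zeros. It also leaves the factors at distance at least $\epsilon^{-1+\eta}$ from every stationary point of NMF. The exponent $-1$ is sharp, and for rank one the distance is $O(\epsilon)$. On an open set of rank-two problems, the replacement raises the Karush-Kuhn-Tucker residual of near-optimal stationary points from at most $\epsilon$ to at least order $1/\epsilon$. Normalizing before thresholding guarantees a residual of $O(\epsilon^{2/3})$ for every matrix and rank, and this exponent is also sharp.

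**Keywords** Nonnegative matrix factorization · Hierarchical alternating least squares algorithm · Stationary point · Error bound

## 1 Introduction

Nonnegative Matrix Factorization (NMF) represents nonnegative data as sums of a few nonnegative components. For $X\in\mathbb R_+^{M\times N}$ and a rank $K$, the standard formulation is

$$\text{minimize } f(W,H)=\tfrac12\|X-WH^{\rm T}\|_{\rm F}^2\quad\text{subject to } W\ge0,\ H\ge0, \tag{1}$$

where $W$ is $M\times K$ and $H$ is $N\times K$. Two popular methods are the multiplicative update rule [10] and the Hierarchical Alternating Least Squares (HALS) algorithm [2]. Both may divide by zero. A common remedy [2, 5] is to solve

$$\text{minimize } f(W,H)\quad\text{subject to } W\ge\epsilon,\ H\ge\epsilon \tag{2}$$

instead, where the inequalities are element-wise. The modified rules are globally convergent to stationary points of (2) in the sense of Zangwill [9, 12]. To make their output sparse, one replaces every entry equal to $\epsilon$ with zero. We call this step *zero replacement*.

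Sano, Migita and Takahashi [11] designed a HALS update rule that is globally convergent for (1) itself. They left open whether the older rule followed by zero replacement would do the same job, that is, whether it always yields sparse factors close to a stationary point of (1) [11, Sect. 3]. In their experiments the replacement broke the stopping condition for $\epsilon=10^{-4}$. For $\epsilon=10^{-8}$, every run that met the condition still met it afterwards.

Earlier work gives some reason to expect a positive answer. The influence of the lower bound is discussed by Gillis [4, Sect. 4.1]. The replacement moves each entry by at most $\epsilon$, so it changes the gradient by $O(\epsilon)$ provided that the factors are bounded independently of $\epsilon$. For the Kullback-Leibler divergence, Hien and Gillis [7, Proposition 1] proved that the two optimal values differ by $O(\epsilon)$, and pointed out that the sensitivity of the solutions had not been analyzed. Without sign constraints, factorization with $K\le\operatorname{rank}X$ has Kurdyka-Łojasiewicz exponent $1/2$ at its global minima [8], which excludes very flat minima.

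In this paper, we show that both parts of the question have a negative answer, and we determine the worst-case exponents. Let $d(\epsilon)$ be the supremum, over all stationary points of (2), of the distance from the replaced pair to the stationary points of (1).

- For $K=1$ we have $d(\epsilon)=O(\epsilon)$. For every $X$ and $K$ there is $\eta>0$ with $d(\epsilon)=O(\epsilon^{-1+\eta})$ (Theorem 2).
- Already for $K=2$, no $\eta>0$ works for all matrices. Our examples also lose almost all zeros of the optimal solution. Moreover, no other choice of entries to replace recovers the optimal product at a Hölder rate independent of $X$ (Theorem 3).
- For $K=2$, the replacement breaks the relaxed Karush-Kuhn-Tucker (KKT) conditions of [11] on an open set of matrices (Theorem 4). The normalization used in [11] repairs this, with sharp exponent $2/3$ (Theorem 5).

These results concern exact stationary points of (2). They therefore apply to the limit points of every globally convergent method for (2), but not to iterates stopped early. Rank-two NMF was recently shown to be strongly NP-hard [13]. Our obstruction is of a different kind, since it persists when (2) is solved to global optimality.

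Section 2 fixes the notation. Section 3 reviews the lower-bounded HALS rule and proves the upper bounds. Section 4 presents the main counterexample, Sect. 5 treats the stopping condition, and Sect. 6 concludes.

## 2 Notations and definitions

We assume $X\ne0$ and $0<\epsilon\le1$. The columns of $W$ and $H$ are $w_k$ and $h_k$. We write $\mathbf 1$ for a vector of ones and $e_i$ for a coordinate vector. Unmarked norms and distances are Euclidean or Frobenius. The gradients of $f$ are

$$\nabla_Wf=(WH^{\rm T}-X)H,\qquad \nabla_Hf=(WH^{\rm T}-X)^{\rm T}W .$$

A feasible point of (1) or (2) is *stationary* if both gradients are nonnegative and vanish at all entries above the lower bound. The sets of stationary points are $\mathcal S$ and $\mathcal S_\epsilon$, respectively, and $f^*$ is the optimal value of (1). The set $\mathcal S$ is invariant under the scalings $(w_k,h_k)\mapsto(\sigma w_k,h_k/\sigma)$ with $\sigma>0$.

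The *KKT residual* $r(W,H)$ of a nonnegative pair is the largest absolute value of an entry of $\min\{W,\nabla_Wf\}$ or $\min\{H,\nabla_Hf\}$. It vanishes exactly on $\mathcal S$. The inequality $r\le\kappa$ is equivalent to the stopping condition [11, (21)–(22)] with $\kappa_1=\kappa_2=\kappa$.

**Definition 1** (Replacement and Normalization) For $(W,H)\in\mathcal S_\epsilon$, the result of zero replacement is denoted by $(\tilde W,\tilde H)$. The *normalized pair* $(\hat W,\hat H)$ has columns $\hat w_k=w_k/\|w_k\|$ and $\hat h_k=\|w_k\|h_k$.

Every point of $\mathcal S$ is a critical point of $f$ restricted to a coordinate subspace, and a polynomial has finitely many critical values [1]. Hence we can fix $\Delta>0$ such that every point of $\mathcal S$ with $f\le f^*+\Delta$ is globally optimal.

**Definition 2** (Near-Optimal Point) A point of $\mathcal S_\epsilon$ is *near-optimal* if $f\le f^*+\Delta$ there.

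We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on $X$ and $K$. To prove a bound uniformly for small $\epsilon$, it suffices to prove it along a subsequence of an arbitrary sequence of points with $\epsilon\to0$. We do this without writing sequence indices.

## 3 Positive update rule and its limit points

The *positive update rule* [2] cyclically applies

$$w_k\leftarrow\max\{\epsilon,\ X_kh_k/\|h_k\|^2\},\qquad h_k\leftarrow\max\{\epsilon,\ X_k^{\rm T}w_k/\|w_k\|^2\},$$

where $X_k=X-\sum_{l\ne k}w_lh_l^{\rm T}$. It never increases $f$, and the following is known.

**Theorem 1** (Kimura and Takahashi [9]) *From any feasible point of (2), the sequence generated by the positive update rule has a limit point, and all of its limit points lie in $\mathcal S_\epsilon$.*

Thus, for any fixed positive initial pair with $f<f^*+\Delta$ and all small $\epsilon$, every limit point is near-optimal. So is every global optimal solution of (2).

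For $(W,H)\in\mathcal S_\epsilon$, let $a_k$ and $b_k$ be the $k$-th columns of $\nabla_Wf(\hat W,\hat H)$ and $\nabla_Hf(\hat W,\hat H)$. Normalization turns the lower bounds into

$$\hat w_k\ge\alpha_k:=\epsilon/\|w_k\|,\qquad \hat h_k\ge\beta_k:=\epsilon\|w_k\|,\qquad \alpha_k\beta_k=\epsilon^2 .$$

The vectors $a_k$ and $b_k$ are nonnegative and are supported where these bounds are attained.

**Lemma 1** *Every $(W,H)\in\mathcal S_\epsilon$ satisfies $\|\hat h_k\|\le\sqrt{MN}(1+\|X\|)$,*

$$\hat w_l^{\rm T}a_k=\hat h_k^{\rm T}b_l,\qquad \alpha_k\|a_k\|_1=\beta_k\|b_k\|_1, \tag{3}$$

*and $r(\hat W,\hat H)=O(\epsilon^{2/3})$. As $\epsilon\to0$, every accumulation point of normalized near-optimal points is a global optimal solution of (1).*

*Proof* If the largest entry $w_{mk}$ of $w_k$ exceeds $\epsilon$, stationarity gives $w_{mk}\|h_k\|^2\le(Xh_k)_m$. Hence $\|w_k\|\|h_k\|\le\sqrt M\|X\|$. The same argument applies to $h_k$. If all entries of both vectors equal $\epsilon$, then $\|w_k\|\|h_k\|=\epsilon^2\sqrt{MN}$. This proves the first bound, and shows that $a_k$ and $b_k$ are bounded.

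Both sides of the first identity in (3) equal $\hat w_l^{\rm T}(WH^{\rm T}-X)\hat h_k$. The second identity is the case $l=k$. It follows that

$$\hat w_{mk}^2a_{mk}\le\alpha_k^2\|a_k\|_1=\epsilon^2\|b_k\|_1=O(\epsilon^2),$$

so $\min\{\hat w_{mk},a_{mk}\}=O(\epsilon^{2/3})$. The same holds for $\hat H$. The last statement follows from the continuity of $r$ and the choice of $\Delta$. □

The next lemma describes the situation in all of our examples.

**Lemma 2** *Let $K=2$. Suppose that $b_1$ and $a_2$ stay bounded away from zero along a sequence of stationary points of (2), where $X$ may vary in a bounded set. Then $\alpha_1$ and $\beta_2$ are the smallest entries of $\hat w_1$ and $\hat h_2$, and*

$$\|a_1\|_1\asymp\beta_1/\alpha_1=\epsilon^2/\alpha_1^2,\qquad \|b_2\|_1\asymp\alpha_2/\beta_2=\epsilon^2/\beta_2^2. \tag{4}$$

*Proof* The estimates follow from (3). They show that $a_1$ and $b_2$ are nonzero, so the two lower bounds are attained. □

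**Theorem 2** *Let $d(\epsilon)=\sup_{(W,H)\in\mathcal S_\epsilon}\operatorname{dist}((\tilde W,\tilde H),\mathcal S)$. For every $X$ and $K$ there is $\eta>0$ such that $d(\epsilon)=O(\epsilon^{-1+\eta})$. If $K=1$, then $d(\epsilon)=O(\epsilon)$.*

*Proof* The replacement moves a pair by $O(\epsilon)$, so it suffices to bound $\operatorname{dist}((W,H),\mathcal S)$.

We use the Łojasiewicz inequality [1, Corollary 2.6.7]: if two continuous semialgebraic functions on a compact semialgebraic set have the same zeros, then some positive power of the absolute value of one is bounded by a multiple of the absolute value of the other. Applied to $\operatorname{dist}(\cdot,\mathcal S)$ and $r$, together with Lemma 1, it gives $\operatorname{dist}((\hat W,\hat H),\mathcal S)=O(\epsilon^\eta)$ for some $\eta\in(0,1)$. Since $\epsilon\le\|w_k\|\lesssim1/\epsilon$, undoing the normalization multiplies distances by $O(1/\epsilon)$.

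Now let $K=1$. By symmetry, assume $\|w\|\le\|h\|$. Put

$$\sigma=\|w\|\|h\|=O(1),\qquad x=\begin{pmatrix}w/\|w\|\\ h/\|h\|\end{pmatrix},\qquad A=\begin{pmatrix}0&X\\X^{\rm T}&0\end{pmatrix}.$$

A positive entry of $\nabla_hf$ occurs only where $h$ equals $\epsilon$, so it is at most $\epsilon\|w\|^2$. By (3), $\|\nabla_wf\|_1=\|\nabla_hf\|_1$. Hence $\sigma x-Ax=(\nabla_wf/\|h\|,\nabla_hf/\|w\|)$ is nonnegative and has norm $O(\epsilon\|w\|)$.

Let $\sigma_1$ be the largest eigenvalue of $A$. The orthogonal projector $\Pi$ onto its eigenspace is element-wise nonnegative, being the limit of the powers of $(A+I)/(\sigma_1+1)$. From $(\sigma-\sigma_1)\Pi x\ge0$ and $x>0$ we get $\sigma\ge\sigma_1$. The gap below $\sigma_1$ then gives $\|x-\Pi x\|=O(\epsilon\|w\|)$, and consequently $\sigma-\sigma_1=O(\epsilon\|w\|)$.

Normalizing the two parts of $\Pi x$ gives nonnegative leading singular vectors $u,v$ of $X$ with $\|x-(u,v)\|=O(\epsilon\|w\|)$. The point $(\sigma_1u/\|h\|,\|h\|v)\in\mathcal S$ is within $O(\epsilon)$ of $(w,h)$. □

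## 4 Counterexample and its analysis

### 4.1 Main result

**Theorem 3** *Let $K=2$, let $n\ge2$ be even, and let $N\ge3n+6$. There is an $N\times N$ matrix $X$ with positive entries for which (1) has a unique global optimal solution $(W^*,H^*)$, up to scaling and exchange of the components. Exactly $2N-3n-4$ of its $4N$ entries are zero. Moreover, there is $c>0$ such that the following hold for all sufficiently small $\epsilon$ and every near-optimal $(W,H)\in\mathcal S_\epsilon$.*

1. *The pair $(\tilde W,\tilde H)$ has exactly $3n+8$ zero entries.*
2. *$\operatorname{dist}((\tilde W,\tilde H),\mathcal S)\ge c\,\epsilon^{-1+4/(n+2)}$.*
3. *If $(W',H')$ is obtained from $(W,H)$ by replacing any set of entries with zero, then $\|W'H'^{\rm T}-W^*H^{*\rm T}\|\ge c\,\epsilon^{2/(n+2)}$.*

Taking $n$ large and then $N$ much larger refutes both parts of the claim discussed in [11]. It also shows that the exponent in Theorem 2 cannot be improved uniformly in $X$. Statement 3 is invariant under scaling, so it covers every combination of normalization and thresholding.

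The idea is to place the optimal solution at the bottom of a very flat valley. By (4), small entries of $\hat w_1$ and $\hat h_2$ create gradients that the valley cannot balance near its bottom. Stationary points of (2) must therefore lie far along it.

### 4.2 Construction of the matrix

Consider a real matrix partitioned as $X=\begin{pmatrix}E&P\\Q&D\end{pmatrix}$, where $E$ has row set $\mathcal I$ and column set $\mathcal J$. Let $\mathcal L$ be the linear space of real pairs $(W,H)$ with $K=2$ in which $w_2$ vanishes on $\mathcal I$ and $h_1$ vanishes on $\mathcal J$.

For such a pair, $w_2$ and $h_1$ are multiples of unit vectors $u=(0,x)$ and $v=(0,y)$. The orthogonal projection of $X$ onto the space of matrices $wv^{\rm T}+uh^{\rm T}$ is

$$Y(x,y)=X-(I-uu^{\rm T})X(I-vv^{\rm T}).$$

With $B=P^{\rm T}P+D^{\rm T}D$ and $C=QQ^{\rm T}+DD^{\rm T}$, we obtain

$$\begin{aligned}2f(W,H)&=\|X\|^2-F(x,y)+\|WH^{\rm T}-Y(x,y)\|^2,\\ F(x,y)&=x^{\rm T}Cx+y^{\rm T}By-(x^{\rm T}Dy)^2.\end{aligned} \tag{5}$$

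Put $\Phi=\max F-F$ on the product of the two unit spheres.

**Definition 3** (Valley) A *valley of order $n$* is a smooth curve $(x(\rho),y(\rho))$ of pairs of unit vectors, defined near $\rho=0$ with $x'(0)\ne0$, such that

- (V1) $\Phi$ vanishes only at $(\pm x(0),\pm y(0))$;
- (V2) $\Phi(x(\rho),y(\rho))=O(\rho^{2n})$;
- (V3) near $(x(0),y(0))$, $\Phi$ is at least a positive multiple of the squared distance to the curve.

Along a curve we write $u(\rho)$, $v(\rho)$ and $Y(\rho)=Y(x(\rho),y(\rho))$.

We start from a matrix for which $\Phi$ vanishes on a whole curve. Let $\Pi$ now be the $4\times4$ permutation matrix exchanging the first two coordinates, let $A=\Pi+\frac16\mathbf 1\mathbf 1^{\rm T}$, and put

$$X_0=A-\tfrac1{12}e_1e_1^{\rm T}=\frac1{12}\begin{pmatrix}1&14&2&2\\14&2&2&2\\2&2&14&2\\2&2&2&14\end{pmatrix}=\begin{pmatrix}1/12&p^{\rm T}\\p&D_0\end{pmatrix}.$$

Quantities belonging to $X_0$ carry the subscript $0$. Let $\Lambda=\frac{34}9I-C_0$ and $\lambda(x)=x^{\rm T}\Lambda x$.

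**Lemma 3** *We have $\max F_0=34/9$ and $\lambda(x)>1$ for all unit $x$. There is a smooth curve $(x(\rho),y_0(\rho))$ of zeros of $\Phi_0$, with $x'(0)\ne0$, that satisfies (V3) and the following.*

1. *$\lambda(x(\rho))=\lambda^*+O(\rho^2)$, where $\lambda^*=\lambda(x(0))$.*
2. *At every zero of $\Phi_0$ we have $x^{\rm T}D_0y\neq0$. The only zeros with $\lambda(x)=\lambda^*$ are $(\pm x(0),\pm y_0(0))$.*
3. *The second column of $Y_0'(0)$ is $\frac5{12}(0,0,1,-1)^{\rm T}$, and*

$$Y_0(0)=\frac1{36}\begin{pmatrix}0&40&10&10\\24&0&18&18\\18&10&16&16\\18&10&16&16\end{pmatrix}.$$

*Proof* Parametrize the two spheres diffeomorphically by unit vectors $z,\bar z\in\mathbb R^4$ orthogonal to $\mathbf 1$:

$$u=\frac{z_1\mathbf 1-z}{\sqrt{1+4z_1^2}},\qquad \Pi v=\frac{\bar z-\bar z_2\mathbf 1}{\sqrt{1+4\bar z_2^2}} .$$

Since $u_1=v_1=0$, we have $F_0=\|A^{\rm T}u\|^2+\|Av\|^2-(u^{\rm T}Av)^2$. The matrix $A\Pi$ multiplies $\mathbf 1$ by $5/3$ and fixes its orthogonal complement. With $k=z^{\rm T}\bar z$ and $m=(1+4z_1^2)(1+4\bar z_2^2)$, expansion gives

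$$\frac{34}9-F_0=\frac{\frac{16}9(1-k^2)+(4z_1\bar z_2+\frac53k)^2}{m}, \tag{6}$$

$$\lambda(x)=1+\frac{16}{9(1+4z_1^2)},\qquad x^{\rm T}D_0y=-\frac{\frac{20}3z_1\bar z_2+k}{\sqrt m}.$$

The right-hand side of (6) vanishes exactly when $\bar z=\pm z$ and $z_1z_2=-5/12$. At these points $|x^{\rm T}D_0y|=16/(9\sqrt m)$.

One such $z$ is $z^*=\frac16(5,-3,-1,-1)^{\rm T}$. With $\rho=z_3-z_4$, the constraints on $z$ become

$$z_1z_2=-\tfrac5{12},\qquad z_3+z_4=-(z_1+z_2),\qquad 3(z_1+z_2)^2+\rho^2=\tfrac13 .$$

They define a smooth curve $z(\rho)$ through $z^*$, on which $z_1,z_2$ are even in $\rho$ and $z'(0)=\frac12(0,0,1,-1)^{\rm T}$. We take $\bar z=z=z(\rho)$, and statement 1 follows. If $z_1^2=25/36$, the constraints force $z=\pm z^*$, which proves statement 2.

Near $(z^*,z^*)$, expression (6) is at least a positive multiple of $\|z-\bar z\|^2+(z_1z_2+\frac5{12})^2$. The gradient $\frac16(-3,5,0,0)^{\rm T}$ of $z_1z_2$ at $z^*$ is not in the span of $\mathbf 1$ and $z^*$. This gives (V3).

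Finally, on the curve,

$$\left(\tfrac5{12}\mathbf 1\mathbf 1^{\rm T}+zz^{\rm T}\right)\Pi=\left(z_1\mathbf 1(z-z_2\mathbf 1)^{\rm T}-(z_1\mathbf 1-z)z^{\rm T}\right)\Pi \tag{7}$$

has the form $wv^{\rm T}+uh^{\rm T}$. Its difference from $X_0$ is annihilated by $u^{\rm T}$ on the left and by $v$ on the right. Hence it equals $Y_0(\rho)$, and statement 3 follows. □

Next we perturb $X_0$ so that the curve becomes a valley of any prescribed order. We do this by prescribing a rational function through its partial fractions, a device familiar from modified eigenvalue problems [6]. Let $d=3n+3$ and $\bar p=(p,0)\in\mathbb R^d$. With $\operatorname{diag}$ denoting a block diagonal matrix whose blocks may be rectangular, put

$$U_0=\operatorname{diag}\left(\frac{\bar p}{\|p\|},\ I_3\right),\qquad V_0=\operatorname{diag}\left(\frac{p}{\|p\|},\ \begin{pmatrix}I_3\\0_{3n\times3}\end{pmatrix}\right).$$

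**Lemma 4** *For each $\tau\in(0,1/n)$ there is a real matrix $X_\tau$, with invertible blocks $P\in\mathbb R^{d\times d}$ and $Q\in\mathbb R^{3\times3}$, that has a valley of order $n$. As $\tau\to0$, we have $X_\tau\to U_0X_0V_0^{\rm T}$, and $Y_\tau(\rho)\to U_0Y_0(\rho)V_0^{\rm T}$ in $C^1$ near $\rho=0$.*

*Proof* Put $\mu_i=i\tau$ and define $\pi_1,\dots,\pi_n$ by

$$\chi(\lambda):=\frac{(\lambda-\lambda^*)^n}{\prod_{i=1}^n(\lambda-\mu_i)}=1+\sum_{i=1}^n\frac{\pi_i}{\lambda-\mu_i}.$$

Since $n$ is even, $\chi(\lambda)\ge0$ for $\lambda>1$. For $0<\gamma<\omega<\tau$, set

$$R_i=\omega(\Lambda-\mu_iI)-\gamma\pi_iI,\qquad \theta=\sqrt{1+n\omega+\gamma},\qquad D=(\theta D_0,R_1^{1/2},\dots,R_n^{1/2}),$$

$$B=\operatorname{diag}(B_0,\mu_1I_3,\dots,\mu_nI_3)+\tau I,\qquad C=C_0+\tau I .$$

Choose $\omega$ and $\gamma/\omega$ so small that $0\prec R_i\preceq2\omega\Lambda$, $B\succ D^{\rm T}D$ and $C\succ DD^{\rm T}$. This is possible because the last two inequalities hold for $D=(D_0,0)$. Define $X_\tau$ by this $D$ and

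$$E=\frac{\bar pp^{\rm T}}{12\|p\|^2},\qquad P=(B-D^{\rm T}D)^{1/2},\qquad Q=(C-DD^{\rm T})^{1/2}.$$

As $\tau\to0$, we have $D\to(D_0,0)$, $P\to\bar p\bar p^{\rm T}/\|p\|$ and $Q\to pp^{\rm T}/\|p\|$. Hence $X_\tau\to U_0X_0V_0^{\rm T}$.

Write $y=(y_0,\dots,y_n)$ with $y_i\in\mathbb R^3$, and put $s=x^{\rm T}D_0y_0$ and $\lambda=\lambda(x)$. Extend $\Phi_0$ homogeneously of degree two in $y_0$. Then

$$\tfrac{34}9+2\tau-F=\Phi_0(x,y_0)-s^2+\sum_{i=1}^n(\lambda-\mu_i)\|y_i\|^2+\Big(\theta s+\sum_{i=1}^nx^{\rm T}R_i^{1/2}y_i\Big)^2 .$$

The choice of $R_i$ gives

$$\Omega:=1+\sum_{i=1}^n\frac{x^{\rm T}R_ix}{\lambda-\mu_i}=\theta^2-\gamma\chi(\lambda),\qquad \Omega\ge1 .$$

As a function of unconstrained $y_1,\dots,y_n$, the sum of the last two terms has minimum $\theta^2s^2/\Omega$, attained at

$$y_i^\sharp=-\frac{\theta sR_i^{1/2}x}{(\lambda-\mu_i)\Omega}.$$

Therefore

$$\tfrac{34}9+2\tau-F=\Phi_0(x,y_0)+\frac{\gamma\chi(\lambda)s^2}{\Omega}+\Psi_x(y_1-y_1^\sharp,\dots,y_n-y_n^\sharp), \tag{8}$$

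where $\Psi_x$ is a quadratic form with all eigenvalues at least $1-n\tau$.

All three terms in (8) are nonnegative. Keep $x(\rho)$ from Lemma 3, and let $y(\rho)$ be the normalization of $(y_0(\rho),y_1^\sharp,\dots,y_n^\sharp)$. Since $y_i^\sharp$ is linear in $y_0$, only the middle term of (8) survives on this curve, and it is $O(\rho^{2n})$. Thus (8) equals $\Phi$, and (V2) holds.

At a zero of (8) we have $y_0\ne0$, since otherwise $y=0$. Statement 2 of Lemma 3 then gives (V1). Condition (V3) follows from (V3) for $\Phi_0$ and the last term of (8). Finally, $y_i^\sharp\to0$ in $C^1$ as $\tau\to0$, which gives the convergence of $Y_\tau(\rho)$. □

The matrix $X_\tau$ may have negative entries, so we change bases to make it close to a positive matrix. Let $t\in\mathbb R^{N-3n-5}$ be the positive unit vector proportional to $(1,2,\dots,2)^{\rm T}$, and define the $N\times4$ matrices

$$U=\operatorname{diag}\Big(\frac{\mathbf 1_d}{\sqrt d},\,t,\,1,\,1\Big),\qquad V=\operatorname{diag}\Big(\frac{\mathbf 1_3}{\sqrt3},\,t,\,1,\,\frac{\mathbf 1_{3n+1}}{\sqrt{3n+1}}\Big).$$

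Then $UX_0V^{\rm T}$ is positive. From now on, $\mathcal I,\mathcal I'$ are the supports of the first two columns of $U$, and $\mathcal J,\mathcal J'$ are those of the first two columns of $V$. We need the following elementary fact.

**Lemma 5** *Let $Y\ge0$ have rank two, with $Y_{ij}=Y_{i'j'}=0$ and $Y_{ij'},Y_{i'j}>0$. Then*

$$Y=\frac{Y_{:,j'}Y_{i,:}}{Y_{ij'}}+\frac{Y_{:,j}Y_{i',:}}{Y_{i'j}},$$

*and this is its only nonnegative factorization with $K=2$, up to scaling and exchange.*

*Proof* Both sides agree on rows $i,i'$ and have their columns in the column space of $Y$, on which these two coordinates are injective. So they are equal. Nonzero orthogonal vectors in $\mathbb R_+^2$ lie on different axes. Hence in any nonnegative factorization, after an exchange, row $i$ of $W$ and row $j'$ of $H$ lie on the first axis, while row $i'$ of $W$ and row $j$ of $H$ lie on the second. This determines the factorization up to scaling. □

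**Lemma 6** *If $X$ is sufficiently close to $UX_0V^{\rm T}$, then at every global optimal solution of (1), after an exchange of components if necessary, $\nabla_{w_2}f>0$ on $\mathcal I$ and $\nabla_{h_1}f>0$ on $\mathcal J$. In particular, the solution lies in $\mathcal L$.*

*Proof* First let $X=UX_0V^{\rm T}$, and put $\bar u=Ue_1$ and $\bar v=Ve_1$. For $Y=WH^{\rm T}\ge0$,

$$\|X-Y\|^2=\|UAV^{\rm T}-Y\|^2+\tfrac16\bar u^{\rm T}Y\bar v+\text{const}.$$

The singular values of $A$ are $5/3,1,1,1$. By the Eckart-Young theorem [3], the best rank-two approximations of $UAV^{\rm T}$ are the matrices $U(\frac5{12}\mathbf 1\mathbf 1^{\rm T}+zz^{\rm T})\Pi V^{\rm T}$ with unit $z\perp\mathbf 1$. By (7) and Lemma 5, $UY_0(0)V^{\rm T}$ is a feasible product that minimizes both terms. So every optimal product is one of these approximations and has $\bar u^{\rm T}Y\bar v=0$.

The residual $UAV^{\rm T}-Y$ is then orthogonal to the column and row spaces of $Y$. Hence

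$$\nabla_Wf=\tfrac1{12}\bar u\bar v^{\rm T}H,\qquad \nabla_Hf=\tfrac1{12}\bar v\bar u^{\rm T}W .$$

The vectors $W^{\rm T}\bar u$ and $H^{\rm T}\bar v$ are nonnegative and orthogonal. They are nonzero because the $(1,2)$ and $(2,1)$ entries of $U^{\rm T}YV$ are at least $5/12$. So they lie on different axes, which proves the sign conditions for this $X$.

Now let $X\to UX_0V^{\rm T}$. Optimal products are bounded and their limits are optimal, so they eventually have rank two. The normalized optimal factors are bounded and accumulate only at optimal solutions for $UX_0V^{\rm T}$. The strict inequalities therefore persist. Complementarity gives the last statement. □

We now define the matrix of Theorem 3. Take orthogonal matrices $O_1,O_2,O_3$ with

$$O_1\frac{\bar p}{\|p\|}=\frac{\mathbf 1_d}{\sqrt d},\qquad O_2\frac p{\|p\|}=\frac{\mathbf 1_3}{\sqrt3},\qquad O_3e_1=\frac{\mathbf 1_{3n+1}}{\sqrt{3n+1}}.$$

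For a $3\times3$ orthogonal matrix $\Theta$, put

$$T=\operatorname{diag}\big(O_1,\ \operatorname{diag}(t,1,1)\Theta\big),\qquad \bar T=\operatorname{diag}\big(O_2,\ \operatorname{diag}(t,1,O_3)\big),\qquad X=TX_\tau\bar T^{\rm T}.$$

**Lemma 7** *The parameters $\tau$ and $\Theta$ can be chosen so that $X$ is positive, Lemma 6 applies, and $X$ has a valley of order $n$ with the following properties.*

1. *$Y(0)$ vanishes on $\mathcal I\times\mathcal J$ and $\mathcal I'\times\mathcal J'$, and is positive elsewhere.*
2. *$Y'(0)$ is positive on $\mathcal I'\times\mathcal J'$.*
3. *Every column of $Y(\rho)$ restricted to $\mathcal I'$, and every row restricted to $\mathcal J'$, is a multiple of $t$.*

*Proof* We first check that the valley survives. The matrices $O_1,O_2$ do not affect $B,C,D$. Let $T_2$ be the second block of $T$, and write $T_2^{\rm T}x=\bar x\cos\phi$ with unit $\bar x$. Multiplication by $T$ changes $\Phi$ into

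$$\Phi(\bar x,y)+\big(\bar x^{\rm T}C\bar x-(\bar x^{\rm T}Dy)^2\big)\sin^2\phi .$$

The coefficient of $\sin^2\phi$ is at least $\|Q^{\rm T}\bar x\|^2$, which is bounded away from zero. So (V1)–(V3) are preserved. The same argument applies to $\bar T$, using $P$. We obtain a valley with $Y(\rho)=TY_\tau(\rho)\bar T^{\rm T}$, which satisfies statement 3.

Let $k(\rho)\in\mathbb R^3$ be the first column of the lower right block of $Y_\tau(\rho)$. By Lemmas 3 and 4, as $\tau\to0$,

$$k(0)\to\tfrac5{18}(0,1,1)^{\rm T},\qquad k'(0)\to\tfrac5{12}(0,1,-1)^{\rm T}.$$

For $\psi>0$, let $\ell$ be the normalized projection of $(1,\psi,-\psi)^{\rm T}$ onto $k(0)^\perp$. Take $\psi$ small and then $\tau$ small. Then $\ell$ is close to $e_1$, $\ell^{\rm T}k(0)=0$, and $\ell^{\rm T}k'(0)>0$. Choose $\Theta$ close to $I$ with first row $\ell^{\rm T}$.

The $\mathcal I'\times\mathcal J'$ block of $Y(\rho)$ is $(\ell^{\rm T}k(\rho))tt^{\rm T}$, and the $\mathcal I\times\mathcal J$ block is always zero. Moreover, $X$ and $Y(0)$ are as close as we wish to $UX_0V^{\rm T}$ and $UY_0(0)V^{\rm T}$. The remaining claims follow. □

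### 4.3 Proof of Theorem 3

Fix $X$ as in Lemma 7. By (5) and (V1), the minimizers of $f$ on $\mathcal L$ have product $Y(0)$. By Lemma 5, $Y(0)$ has an essentially unique nonnegative factorization, which lies in $\mathcal L$. By Lemma 6, it is the essentially unique optimal solution of (1).

Let $\xi^*=(W^*,H^*)$ be this solution, normalized, and choose signs so that $u(0),v(0)\ge0$. The vectors $w_1^*,w_2^*,h_1^*,h_2^*$ vanish exactly on $\mathcal I',\mathcal I,\mathcal J,\mathcal J'$, respectively. This gives $2(N-3n-5)+d+3=2N-3n-4$ zeros.

Let $\mathcal M$ be the set of points of $\mathcal L$ near $\xi^*$ such that, for some small $\rho$,

$$w_2\parallel u(\rho),\qquad h_1\parallel v(\rho),\qquad WH^{\rm T}=Y(\rho).$$

The linear map $(w_1,h_2)\mapsto w_1h_1^{\rm T}+w_2h_2^{\rm T}$ has kernel spanned by $(w_2,-h_1)$. Its nonzero singular values are bounded below near $\xi^*$. Hence $\mathcal M$ is a smooth four-dimensional manifold, parametrized by $\rho$, the two scalings, and the shear $(w_1,h_2)\mapsto(w_1+\sigma w_2,h_2-\sigma h_1)$. By (5), (V2) and (V3),

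$$f-f^*=O(\rho^{2n})\ \text{ on }\mathcal M,\qquad f-f^*\gtrsim\operatorname{dist}(\cdot,\mathcal M)^2\ \text{ on }\mathcal L\text{ near }\xi^*. \tag{9}$$

For the second bound, first use (V3) to move the directions of $w_2,h_1$ onto the curve, and then correct $(w_1,h_2)$. Both moves have size $O(\sqrt{f-f^*})$.

The manifold has a tangent vector $\zeta$ at $\xi^*$ whose $w_1$-part is positive on $\mathcal I'$ and whose $h_2$-part is positive on $\mathcal J'$. To see this, fix $i\in\mathcal I'$ and $j\in\mathcal J'$. A tangent vector that increases $\rho$ satisfies $\dot w_{i1}h^*_{j1}+w^*_{i2}\dot h_{j2}>0$, by statement 2 of Lemma 7. Adding a suitable shear makes the two terms equal, and hence both positive. By statement 3, $w_1|_{\mathcal I'}$ and $h_2|_{\mathcal J'}$ are multiples of $t$ throughout $\mathcal M$, so all the required entries are positive.

Now take a sequence of near-optimal points $(W,H)\in\mathcal S_\epsilon$ with $\epsilon\to0$. By Lemma 1, after exchanges, $\xi=(\hat W,\hat H)\to\xi^*$.

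**Lemma 8** *Eventually there is a point $\xi'\in\mathcal M$, with parameter $\rho>0$ tending to zero, such that*

$$\|\xi-\xi'\|=O(\rho^n),\qquad \alpha_1\asymp\beta_2\asymp\rho,\qquad \rho\gtrsim\epsilon^{2/(n+2)} .$$

*Proof* By Lemma 6, $a_2$ has a positive limit on $\mathcal I$, and $b_1$ has a positive limit on $\mathcal J$. Thus $\hat w_2=\alpha_2$ on $\mathcal I$, $\hat h_1=\beta_1$ on $\mathcal J$, and Lemma 2 applies. All four lower bounds tend to zero. So $a_1,a_2,b_1,b_2$ are eventually supported in $\mathcal I',\mathcal I,\mathcal J,\mathcal J'$, respectively.

Put $g=\|a_1\|_1+\|b_2\|_1>0$, and let $\xi^\circ$ be the orthogonal projection of $\xi$ onto $\mathcal L$. By (4),

$$\|\xi-\xi^\circ\|\lesssim\beta_1+\alpha_2\asymp\alpha_1\|a_1\|_1+\beta_2\|b_2\|_1=o(g).$$

Let $\nabla_{\mathcal L}f$ be the gradient of $f|_{\mathcal L}$, with its parts ordered as $(w_1,w_2,h_1,h_2)$. Then

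$$\nabla_{\mathcal L}f(\xi^\circ)=(a_1,0,0,b_2)+o(g). \tag{10}$$

Write $\xi^\circ=\xi'+\nu$, where $\xi'$ is the nearest point of $\mathcal M$ and has parameter $\rho$. The smooth function $f-f^*$ is nonnegative on all of $\mathcal L$, so locally $\|\nabla_{\mathcal L}f\|^2\lesssim f-f^*$. Hence $\nabla_{\mathcal L}f(\xi')=O(\rho^n)$ by (9). If $G$ is the Hessian of $f|_{\mathcal L}$ at $\xi^*$, it follows that

$$\nabla_{\mathcal L}f(\xi^\circ)=G\nu+o(\|\nu\|)+O(\rho^n). \tag{11}$$

By (9), $G$ is positive semidefinite and its kernel is exactly the tangent space of $\mathcal M$ at $\xi^*$. Since $\nu$ is normal to $\mathcal M$ at $\xi'\to\xi^*$, we have $\|G\nu\|\gtrsim\|\nu\|$. Comparing (10) and (11) gives $\|\nu\|\lesssim g+\rho^n$.

Now take inner products with $\zeta$. Equation (10) gives at least a positive multiple of $g$. Equation (11) gives $o(\|\nu\|)+O(\rho^n)$, because $G\zeta=0$. Therefore

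$$g\lesssim\rho^n,\qquad \|\xi-\xi'\|\lesssim\rho^n. \tag{12}$$

Since $w_2^*>0$ on $\mathcal I'$ and $h_1^*>0$ on $\mathcal J'$, the identity $\hat w_2^{\rm T}a_1=\hat h_1^{\rm T}b_2$ in (3) yields $\|a_1\|_1\asymp\|b_2\|_1$. By (4), $\alpha_1\asymp\beta_2$. Choose $i\in\mathcal I'$ and $j\in\mathcal J'$ with $\hat w_{i1}=\alpha_1$ and $\hat h_{j2}=\beta_2$. Then

$$\alpha_1\hat h_{j1}+\hat w_{i2}\beta_2=(WH^{\rm T})_{ij}=Y'(0)_{ij}\,\rho+O(\rho^2).$$

Hence $\rho>0$ and $\alpha_1\asymp\beta_2\asymp\rho$. Finally, (4) and (12) give $\epsilon^2/\rho^2\asymp g\lesssim\rho^n$. □

We now prove the three statements.

*Statement 1.* The vectors $\hat w_2$ and $\hat h_1$ attain their lower bounds exactly on $\mathcal I$ and $\mathcal J$. The vector $\hat w_1$ attains its lower bound $\alpha_1\asymp\rho$, and does so only in $\mathcal I'$. There it is within $O(\rho^2)$ of a multiple of $(1,2,\dots,2)^{\rm T}$, so only the first entry attains the bound. The same holds for $\hat h_2$. Thus exactly $d+3+2=3n+8$ entries of $(W,H)$ equal $\epsilon$.

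*Statement 2.* We have $\|w_2\|=\beta_2/\epsilon\asymp\rho/\epsilon$ and $\|h_1\|=\|\hat h_1\|\alpha_1/\epsilon\asymp\rho/\epsilon$. Suppose that, along a subsequence, some $(W',H')\in\mathcal S$ is within $o(\rho^2/\epsilon)$ of $(\tilde W,\tilde H)$. Since $\rho^2/\epsilon\gtrsim1$, it is also within $o(\rho^2/\epsilon)$ of $(W,H)$. Hence

$$w_2'/\|w_2'\|=u(\rho)+o(\rho),\qquad h_1'/\|h_1'\|\to v(0). \tag{13}$$

For fixed $(w_2',h_1')$, the function $f$ is jointly convex in $(w_1,h_2)$, as observed in [5, Sect. 2]. Stationarity therefore makes $(w_1',h_2')$ a minimizer over all nonnegative $(w_1,h_2)$. Comparison with suitable multiples of $w_1^*$ and $h_2^*$ gives $f(W',H')\le f^*+o(1)$.

So $(W',H')$ is eventually globally optimal, and uniqueness forces $w_2'/\|w_2'\|=u(0)$. This contradicts (13), because $\|u(\rho)-u(0)\|\asymp\rho$. The distance is therefore $\gtrsim\rho^2/\epsilon\gtrsim\epsilon^{-1+4/(n+2)}$.

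*Statement 3.* Suppose that $W'H'^{\rm T}=Y(0)+o(\rho)$ along a subsequence. We may assume that the set of replaced positions is fixed and that the replacement is applied to $\xi$. No entry with a positive limit is replaced, since otherwise the limiting product would differ from $Y(0)$.

For $j\in\mathcal J$, column $j$ of $W'H'^{\rm T}$ is then

$$\hat h_{j2}\hat w_2+O(\alpha_2+\beta_1)=\hat h_{j2}u(\rho)+o(\rho),$$

where $\hat h_{j2}\to h^*_{j2}>0$. Column $j$ of $Y(0)$ is a multiple of $u(0)$, so the two columns differ by $\gtrsim\rho$. This contradiction, together with Lemma 8, completes the proof of Theorem 3. □

## 5 Stopping conditions

Every point of $\mathcal S_\epsilon$ satisfies $r(W,H)\le\epsilon$. In this section we determine what zero replacement does to this residual. Both examples use the following certificate of optimality.

**Lemma 9** *Let $X=Y^*+Z-e_ie_j^{\rm T}$, where $Y^*$ has rank two, $Y^*_{ij}=0$, $Z^{\rm T}Y^*=0$ and $ZY^{*\rm T}=0$. Suppose that the spectral norm $\|Z\|_2$ is less than the second singular value $\sigma_2(Y^*)$. Then there is $c>0$ such that every $Y$ of rank at most two satisfies*

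$$\|X-Y\|^2-\|X-Y^*\|^2\ge2Y_{ij}+c\|Y-Y^*\|^2 .$$

*Proof* The left-hand side equals $2Y_{ij}+\|Y^*-Y\|^2+2\langle Z,Y^*-Y\rangle$. Choose $s>1$ with $s\|Z\|_2\le\sigma_2(Y^*)$. Then $Y^*$ is a best rank-two approximation of $Y^*+sZ$, so $2s\langle Z,Y^*-Y\rangle\ge-\|Y^*-Y\|^2$. Take $c=1-1/s$. □

### 5.1 Replacement without normalization

The matrices in Theorem 3 are finely tuned. The following failure needs no tuning.

**Theorem 4** *Let $K=2$ and $M,N\ge3$. There are a nonempty open set $\mathcal U$ of positive $M\times N$ matrices and constants $c,\Delta_0,\epsilon_0>0$ with the following property. If $X\in\mathcal U$, $\epsilon\le\epsilon_0$, and $(W,H)\in\mathcal S_\epsilon$ satisfies $f(W,H)\le f^*+\Delta_0$, then*

$$f(\tilde W,\tilde H)\ge f(W,H)+c,\qquad r(\tilde W,\tilde H)\ge c/\epsilon .$$

*Proof* Let $Y^*_{ij}=16(i-1)+16(j-1)$ for $1\le i,j\le3$, and let $Z=2(1,-2,1)^{\rm T}(1,-2,1)$. Put

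$$\bar X=Y^*+Z-e_1e_1^{\rm T}=\begin{pmatrix}1&12&34\\12&40&44\\34&44&66\end{pmatrix}.$$

Lemma 9 applies because $12<16(\sqrt{15}-3)$. For larger sizes, replace the last row of each matrix with $M-2$ copies divided by $\sqrt{M-2}$, and treat the last column likewise. The only zero of $Y^*$ is at $(1,1)$.

It suffices to prove the bounds along a subsequence of any sequence with $X\to\bar X$, $\epsilon\to0$ and $f(W,H)-f^*\to0$. By Lemmas 1 and 9, we may assume that $(\hat W,\hat H)$ converges to a nonnegative factorization $(W^*,H^*)$ of $Y^*$.

The first rows of $W^*$ and $H^*$ are nonzero and orthogonal. After an exchange, $w^*_{11},h^*_{12}>0$ and $w_{12}^*=h_{11}^*=0$. Then $w_2^*$ and $h_1^*$ are positive multiples of the first column and first row of $Y^*$. Also $a_2\to h^*_{12}e_1$ and $b_1\to w^*_{11}e_1$, so Lemma 2 applies.

Suppose that $\alpha_1\to0$. Then $w^*_{m1}=0$ for some $m\ne1$. Row $m$ of $Y^*$ is positive, so $h_2^*>0$ and $\beta_2\asymp1$. The vector $a_1$ is eventually supported outside the first row, where $w_2^*>0$. By (3) and (4),

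$$\epsilon^2/\alpha_1^2\asymp\hat w_2^{\rm T}a_1=\hat h_1^{\rm T}b_2=O(\epsilon^2),$$

which is a contradiction. Hence $\alpha_1\asymp1$, so $\|w_1\|\asymp\epsilon$ and $\|h_1\|\asymp1/\epsilon$.

By Lemma 2, there is $m$ with $w_{m1}=\epsilon$. Element-wise,

$$0\le\tilde W\tilde H^{\rm T}\le WH^{\rm T}-\epsilon e_mh_1^{\rm T}.$$

Since $\epsilon\|h_1\|\asymp1$, the replaced product stays away from $Y^*$, and Lemma 9 gives the first bound. Moreover,

$$(\nabla_Wf(\tilde W,\tilde H))_{m1}\le a_{m1}/\|w_1\|-\epsilon\|h_1\|^2+O(\epsilon).$$

The first term is $O(\epsilon)$ by (4), while $\epsilon\|h_1\|^2\asymp1/\epsilon$. This gives the second bound. □

### 5.2 Replacement after normalization

**Theorem 5** *The following statements hold.*

1. *For every $X$, $K$ and $(W,H)\in\mathcal S_\epsilon$, replacing all entries of $(\hat W,\hat H)$ that are at most $\epsilon^{2/3}$ with zero gives a pair with $r=O(\epsilon^{2/3})$.*
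2. *Let $K=2$ and*
$$X=\begin{pmatrix}5&0&3\\1&5&3\\3&3&9\end{pmatrix}.$$
*There is $c>0$ such that, for all small $\epsilon$ and every global optimal solution $(W,H)$ of (2), replacing any set of entries of $(\hat W,\hat H)$ smaller than $1/2$ with zero gives a pair with $r\ge c\,\epsilon^{2/3}$.*

Some restriction on the replaced entries is necessary in statement 2, because the zero pair is stationary.

*Proof* Statement 1 follows from Lemma 1, since $r$ is Lipschitz continuous on bounded sets.

For statement 2, put

$$w_1^*=(1,0,1)^{\rm T}/\sqrt2,\qquad w_2^*=(0,1,1)^{\rm T}/\sqrt2,\qquad H^*=8W^*,\qquad Y^*=W^*H^{*\rm T}.$$

Then $X=Y^*+Z-e_1e_2^{\rm T}$ with $Z=(1,1,-1)^{\rm T}(1,1,-1)$, and $\|Z\|_2=3<4=\sigma_2(Y^*)$. By Lemmas 1, 5 and 9, $(\hat W,\hat H)\to(W^*,H^*)$ after exchanges. At the limit, the only nonzero partial derivatives are those with respect to $w_{12}$ and $h_{21}$, and both are positive. Hence Lemma 2 applies, and the entries smaller than $1/2$ are

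$$\hat w_{21}=\alpha_1,\qquad\hat h_{12}=\beta_2,\qquad\hat w_{12}=\alpha_2,\qquad\hat h_{21}=\beta_1 .$$

Modify $(W^*,H^*)$ by setting $w_{21}=h_{12}=\epsilon^{2/3}$ and $w_{12}=h_{21}=\epsilon^{4/3}$. The smallest entries of $w_k$ and $h_k$ then have product $\epsilon^2$, so the pair can be rescaled to be feasible for (2). Its objective value is $f^*+O(\epsilon^{4/3})$. Lemma 9 therefore gives, for the optimal product $Y=WH^{\rm T}$,

$$\epsilon^2/\alpha_1+\epsilon^2/\beta_2\asymp Y_{12}\lesssim\epsilon^{4/3},\qquad \alpha_1+\beta_2\asymp Y_{21}\lesssim\epsilon^{2/3}.$$

Thus $\alpha_1\asymp\beta_2\asymp\epsilon^{2/3}$, and $a_{21}=\|a_1\|_1\asymp\epsilon^{2/3}$ by (4).

Replacing $\hat w_{12}$ or $\hat h_{21}$ changes $r$ by only $O(\epsilon^{4/3})$, so we may disregard these two entries. Let $x\in\{0,\alpha_1\}$ and $y\in\{0,\beta_2\}$ be the amounts removed from $\hat w_{21}$ and $\hat h_{12}$. If $x=y=0$, then $r\ge\min\{\alpha_1,a_{21}\}\gtrsim\epsilon^{2/3}$.

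Otherwise, consider the partial derivatives with respect to $w_{22}$ and $h_{11}$, which vanish before the replacement. Since $h_1^{*\rm T}h_2^*=32$, $w_1^{*\rm T}w_2^*=1/2$ and $(Y^*-X)_{21}=-1$, they become

$$-32x+y+o(\epsilon^{2/3})\qquad\text{and}\qquad x-y/2+o(\epsilon^{2/3}).$$

The two linear forms are independent, and $\hat w_{22}$ and $\hat h_{11}$ have positive limits. Hence $r\gtrsim x+y\gtrsim\epsilon^{2/3}$. □

## 6 Conclusions

We have shown that solving (2) and replacing $\epsilon$ with zero is not a general substitute for an update rule that converges for (1), such as that of Sano, Migita and Takahashi [11]. Already for rank two, the replacement can miss almost all zeros of the optimal solution, and its distance from the stationary set can grow at any polynomial rate below $1/\epsilon$. Normalizing before thresholding guarantees a KKT residual of order $\epsilon^{2/3}$. However, no choice of entries to replace recovers the optimal product at a Hölder rate valid for all matrices.

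Our lower bounds are proved for $K=2$ only. It remains open to find the best exponent in Theorem 2 for a given matrix size, and to decide whether $d(\epsilon)$ can fail to tend to zero on an open set of matrices.
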